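# SHARP LIMITS OF TENSOR TRAIN IDENTIFIABILITY WITH ONE FULL-RANK FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The loading matrices of a $Q$-order, rank-$R$ canonical polyadic decomposition (CPD) can be sought by decomposing the 3-order cores of a tensor train (TT). Zniyed, Miron, Boyer and Brie analysed this approach with two full column rank loading matrices, and proposed extending it to one by choosing the order of the modes. We determine how far this extension can go. Suppose that the CPD is unique and that its first loading matrix has full column rank. Call another mode *hidden* if its core fails to determine its loading matrix in every ordering. We prove that at most $3(R-1)/4$ modes are hidden, whatever the linear dependencies, and that equality occurs for every $R=4s+1$. If no loading matrix has two collinear columns, the Kruskal ranks of the hidden modes sum to at most $R+1$, and this bound is also attained. Consequently, with one full-rank factor and no collinear columns, the reshaped Kruskal condition is necessary as well as sufficient for uniqueness when $R\le 2Q-4$. For every $Q\ge4$, necessity fails at $R=2Q-3$. For every $Q\ge5$ there is a unique CPD of this kind, of rank $2Q-2$, none of whose 3-order reshapings is unique.

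***Index Terms—*** Tensor train, PARALIND, identifiability, Khatri–Rao product, lower bounds

## 1. INTRODUCTION

A high-order CPD is often computed by reduction to order three, either by reshaping the tensor [1, 2] or by decomposing the cores of its tensor train [3, 4, 5]. Zniyed, Miron, Boyer and Brie [6] extended the TT approach to the PARALIND model [7], in which the loading matrices have linearly dependent columns. Their partial and full uniqueness conditions require two full column rank matrices, one at each end of the train. They regard the restrictiveness of these conditions as the cost of an efficient algorithm [6, Sec. 4.1], and suggest that one full-rank matrix should suffice if the remaining modes are suitably ordered [6, Sec. 4.3]. The strongest conceivable extension would recover every unique CPD with one full-rank factor. We ask when this is possible.

Earlier work mainly gives sufficient conditions. Let $K$ be the sum of the Kruskal ranks of modes $2,\dots,Q$. When the first factor has full column rank, the Sidiropoulos–Bro extension [8] of Kruskal's theorem [9] reads $R\le K-(Q-1)$, and it is proved by reshaping to order three. Stronger criteria include the reshaped Kruskal condition [10] and the Lovitz–Petrov condition, which also has a reshaped form [11]; see [12] for a recent algorithm. With one full-rank factor, uniqueness has an exact nonlinear characterisation due to Jiang and Sidiropoulos [13]; higher orders are studied in [14]. In the other direction, uniqueness forces each Khatri–Rao product omitting one mode to have full column rank [15], and Kruskal's condition is necessary at order three for $R=2,3$ [16].

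We assume uniqueness itself and bound how much of it the TT-cores can lose. For a unique CPD with one full-rank factor, the results are as follows.

- Under arbitrary linear dependencies, all but at most $3(R-1)/4$ of the other loading matrices are determined by their cores, when placed second in the train (Theorem 1).
- Without collinear columns, a single core yields the entire CPD whenever $R\le K-2$ (Theorem 2 and Corollary 1). If all the other Kruskal ranks equal 2, this range is $R\le2Q-4$, compared with $R\le Q-1$ from [8].
- The first bound is attained for $R=4s+1$. The second range is optimal for Kruskal ranks 2 and $Q\ge4$, and within one of optimal for any Kruskal ranks at least 3 and $Q\ge5$ (Theorem 3).

To our knowledge these bounds are new. The idea is that a hidden mode forces a jump in the sequence of TT-ranks. Uniqueness makes that jump larger on average over the orderings, while the jumps always sum to $R-1$.

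The notation is as follows. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We consider

$$\mathcal X=\sum_{r=1}^R p_{1,r}\otimes\cdots\otimes p_{Q,r},\qquad Q\ge3,\quad R\ge2,\tag{1}$$

with all $p_{q,r}\neq0$. The loading matrix $P_q$ has columns $p_{q,r}$. Its Kruskal rank $k_q$ is the largest $k$ such that any $k$ columns are independent. Put $N=\{2,\dots,Q\}$, $n=Q-1$ and $K=\sum_{q\in N}k_q$.

For a set $J$ of modes, the Khatri–Rao product $P_J$ has columns $x_{J,r}=\bigotimes_{j\in J}p_{j,r}$, with $x_{\emptyset,r}=1$. Its rank is $d(J)$. The columns indexed by a set $T$ span a space $V_J^T$ of dimension $d_T(J)$. For a tensor $y$ with modes $N$, we write $\rho_y(J)$ for the rank of its unfolding along $J\,|\,N\setminus J$. We abbreviate $J\cup\{q\}$ to $J+q$ and $N\setminus\{q\}$ to $N-q$.

## 2. TT-CORES WITH ONE FULL-RANK FACTOR

### 2.1. Uniqueness of the CPD

The CPD (1) is *unique* if every decomposition of $\mathcal X$ into at most $R$ rank-one terms has the same terms. For $Q=3$, Kruskal's condition $k_1+k_2+k_3\ge2R+2$ is sufficient [9]. We also use the criterion of [13]:

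**(U)** If $w\in\mathbb F^R$ has at least two nonzero entries, then the tensor $P_Nw$ is neither zero nor of rank one.

Condition (U) is always necessary for uniqueness, and it is sufficient when $\operatorname{rank}P_1=R$. We recall why. If $w_1=1$, then

$$\mathcal X=p_{1,1}\otimes P_Nw+\sum_{r\ge2}(p_{1,r}-w_rp_{1,1})\otimes x_{N,r}.$$

Uniqueness therefore forces $d(N)=R$, after which any violation of (U) produces a new term. Conversely, under (U) and $\operatorname{rank}P_1=R$, the mode-1 slices span the $R$-dimensional range of $P_N$. Any decomposition with at most $R$ terms provides a basis of rank-one tensors for this range, and (U) identifies that basis.

### 2.2. Hidden modes

Order the modes so that the nonempty sets $L$ and $M$ lie before and after $q$. Let $\mathcal G_q$ be the core carrying mode $q$ in an exact TT with minimal ranks, as computed by TT-SVD [3]. The 3-order reshaping of $\mathcal X$ with factors $(P_L,P_q,P_M)$ is obtained from $\mathcal G_q$ by injective linear maps on its outer modes. The two tensors thus have the same rank, and their minimal CPDs correspond, with the same middle factors.

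**Definition 1.** *The core $\mathcal G_q$ **determines** $P_q$ if it has rank $R$ and the middle factor of each of its $R$-term CPDs is $P_q$, up to column permutation and scaling. A mode $q\in N$ is **hidden** if this happens for no ordering of the $Q$ modes. It is **deficient** if $d(N-q)<R$.*

Call $w\ne0$ a *$q$-null vector* if $P_Nw$ is annihilated by contracting mode $q$ with a linear form $\ell$ such that $\ell(p_{q,r})\ne0$ for all $r\in\operatorname{supp}w$. Such a vector exists exactly when $q$ is deficient, through the correspondence

$$c_r=w_r\,\ell(p_{q,r}),\qquad c\in\ker P_{N-q}.\tag{2}$$

It has at least two nonzero entries.

Call $w\neq0$ a *witness* for $q$ if $P_Nw=a\otimes y'$, where the mode-$q$ vector $a\ne0$ is collinear with no $p_{q,r}$, $r\in\operatorname{supp}w$. A witness is $q$-null, since we can choose $\ell$ vanishing on $a$ and on none of those columns. Conversely, a $q$-null vector with support $T$ is a witness if $d_T(\{q\})\le2$ and $d(N)=R$, because $V_{\{q\}}^T\cap\ker\ell$ has dimension at most one.

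**Proposition 1** (Hidden modes and witnesses)**.** *Let (1) be unique, with $\operatorname{rank}P_1=R$, and let $q\in N$. If $q$ has a witness, it is hidden. Otherwise, in any ordering beginning with $(1,q)$, the core $\mathcal G_q$ determines $P_q$, and its CPD is unique if $k_q\ge2$.*

*In particular, hidden modes are deficient, and deficient modes with $\operatorname{rank}P_q=2$ are hidden.*

*Proof.* Let $w$ be a witness and consider an ordering $(L,q,M)$. By symmetry, suppose $1\in L$. Then $P_L$ has full column rank, so the slices of the reshaping span the range of $P_{M+q}$. Every basis of rank-one matrices for this range gives a minimal CPD. If $d(M+q)<R$, the core has rank less than $R$.

If $d(M+q)=R$, contract $P_Nw$ in the modes $L\setminus\{1\}$ with forms that vanish on no column. This gives $P_{M+q}w'=a\otimes y''\neq0$, where $w'$ has the same support as $w$. We may substitute $a\otimes y''$ for any one basis element indexed by that support. This changes the multiset of column directions of the middle factor. Hence $q$ is hidden.

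Now suppose there is no witness, and let $P_Nw=a\otimes y'\ne0$. Setting to zero the entries $w_r$ for which $p_{q,r}$ is collinear with $a$ leaves either a witness or zero. Thus $w$ is supported on the class of columns collinear with $a$. The reshaping $(P_1,P_q,P_{N-q})$ has rank $R$, and any $R$-term CPD of it gives a basis of $\mathbb F^R$ made of such vectors $w$. Each class supports as many basis vectors as it has elements, so $P_q$ is determined. If $k_q\ge2$, the classes are singletons and the CPD is unique. □

## 3. BOUNDS ON THE HIDDEN MODES

Throughout this section, except in Corollary 1, the CPD (1) is assumed unique.

### 3.1. Arbitrary linear dependencies

For $J\subseteq N-q$, define the *jump* $\Delta_q(J)=d(J+q)-d(J)$. Contraction with a form vanishing on no column of $P_q$ maps $V_{J+q}^T$ onto $V_J^T$, for every nonempty $T$. Its kernel can only grow with $T$, so

$$\Delta_q(J)\ge d_T(J+q)-d_T(J)\ge0.\tag{3}$$

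Given an ordering of $N$, let $J_q$ be the set of predecessors of $q$. Since $d(\emptyset)=1$ and $d(N)=R$,

$$\sum_{q\in N}\Delta_q(J_q)=R-1.\tag{4}$$

When $P_1$ has full column rank and is placed last, these jumps are the increments of the TT-ranks.

**Lemma 1.** *If $w$ is $q$-null and $y=P_Nw$, then $\Delta_q(J)\ge\rho_y(J+q)$ for every $J\subseteq N-q$.*

*Proof.* Let $T=\operatorname{supp}w$. Contraction with the associated form $\ell$ maps $V_{J+q}^T$ onto $V_J^T$. Its kernel contains the column space of the unfolding of $y$, which has dimension $\rho_y(J+q)$. Apply (3). □

Every nonzero $y$ can be written as $\bigotimes_{B\in\pi}y_B$, where $\pi$ is a partition of $N$ and no $y_B$ factors further. We call $\pi$ a *factor partition* of $y$. A block is *nontrivial* if it has at least two elements. Ranks multiply under Kronecker products, so

$$\rho_y(J)\ge2^s\ge1+s\tag{5}$$

if $s$ blocks meet both $J$ and $N\setminus J$.

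**Theorem 1** (Arbitrary linear dependencies)**.** *A unique CPD (1) has at most $3(R-1)/4$ deficient modes. If also $\operatorname{rank}P_1=R$, it has at most $3(R-1)/4$ hidden modes.*

*Proof.* For a deficient mode $q$, fix a $q$-null vector $w$ and put $y=P_Nw$. By (U), $y$ is nonzero and its factor partition has a nontrivial block $B$.

Order $N$ uniformly at random. If $q\notin B$, then $q$ lies between two fixed elements of $B$ with probability $1/3$. If $q\in B$, another fixed element of $B$ follows $q$ with probability $1/2$. In either event, $B$ meets both $J_q+q$ and its complement. Lemma 1 and (5) give

$$\mathbb E\,\Delta_q(J_q)\ge4/3.$$

The jumps at the other modes are nonnegative, so taking expectations in (4) proves the first claim. The second follows from Proposition 1. □

### 3.2. Loading matrices without collinear columns

Here we assume $k_j\ge2$ for all $j\in N$.

A family of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only in zero. Every finite family splits into connected components. Their spans are in direct sum, and each minimal dependent subfamily lies in one component.

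We use the two-factor splitting theorem of Lovitz and Petrov [11, Thm. 6], which is closely related to Kneser's theorem for codes [17]: *if the family $(u_r\otimes v_r)$ is connected, its span has dimension at least $\dim\operatorname{span}(u_r)+\dim\operatorname{span}(v_r)-1$.* Summing over the components $T_1,\dots,T_m$ of $(x_{J,r}\otimes v_r)_{r\in T}$, where all $v_r\ne0$, gives

$$\dim\operatorname{span}_{r\in T}(x_{J,r}\otimes v_r)\ \ge\ \sum_i d_{T_i}(J)+\sum_i\big(\dim\operatorname{span}_{r\in T_i}(v_r)-1\big).\tag{6}$$

**Lemma 2.** *Let $w$ be a witness for $q$, and let $\{j\}$ be a block of a factor partition of $y=P_Nw$. Then $j$ has a witness, and for every $J\subseteq N-j$,*

$$\Delta_j(J)\ge k_j-2+\rho_y(J+j).$$

*Proof.* Let $a_q$ and $a_j$ be the factors of $y$ in modes $q$ and $j$. We first reduce to the case where $w$ is a witness for $j$. If it is not, then $j\ne q$, and $a_j$ is collinear with $p_{j,r_0}$ for exactly one $r_0\in\operatorname{supp}w$. Setting that entry to zero gives a witness $w^0$ for $j$. A linear map on mode $q$ that fixes $a_q$ and kills $p_{q,r_0}$ sends $P_Nw^0$ to $y$. Thus replacing $w$ by $w^0$ decreases no unfolding rank, and we make this replacement.

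If $J=\emptyset$, the claim is $\operatorname{rank}P_j-1\ge k_j-1$. Suppose $J\ne\emptyset$ and let $T=\operatorname{supp}w$. For $r\in T$, let $v_r\ne0$ be the image of $p_{j,r}$ modulo $a_j$, and put $z_r=x_{J,r}\otimes v_r$. The quotient map sends $V_{J+j}^T$ onto $Z=\operatorname{span}(z_r)$ and kills the column space of the unfolding of $y$. Hence

$$d_T(J+j)\ge\dim Z+\rho_y(J+j).\tag{7}$$

In particular $\dim Z<|T|$, so there is a minimal dependent subfamily $(z_r)_{r\in S}$, with $|S|\ge2$. Its relation lifts to

$$\sum_{r\in S}c_r\,x_{J,r}\otimes p_{j,r}=u\otimes a_j,\qquad\text{all }c_r\ne0.$$

If the $p_{j,r}$, $r\in S$, were independent, the left side would have matrix rank $d_S(J)\ge2$. They are therefore dependent, so they span at least $k_j$ dimensions. Their images $v_r$ span at least $k_j-1$ dimensions. Since $S$ lies in one component, (6) gives $\dim Z\ge d_T(J)+k_j-2$. Combine this with (7) and (3). □

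**Lemma 3.** *If $q$ is deficient and has no witness, then $\Delta_q(J)\ge2$ for every $J\subsetneq N-q$.*

*Proof.* Choose a nonzero $c\in\ker P_{N-q}$ with minimal support $T$. Let $w$ be a corresponding $q$-null vector in (2), and put $y=P_Nw$. Since $w$ is not a witness, $d_T(\{q\})\ge3$. Let $M=N\setminus(J+q)$, which is nonempty.

By Lemma 1 we may assume $\rho_y(J+q)=1$. The family $(x_{J+q,r})_{r\in T}$ is then dependent, since otherwise this rank would equal $d_T(M)\ge2$. Apply (6) with $v_r=p_{q,r}$. If $m=1$, it gives $d_T(J+q)\ge d_T(J)+2$.

If $m\ge2$, some component has at least two elements, so the last sum in (6) is at least 1. Also $\sum_i d_{T_i}(J)>d_T(J)$. Otherwise the spaces $V_J^{T_i}$ would be in direct sum, and the relation $\sum_r c_rx_{J,r}\otimes x_{M,r}=0$ would hold on each $T_i$ separately, contradicting minimality. Again $d_T(J+q)\ge d_T(J)+2$, and (3) concludes. □

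It remains to choose the ordering. An element is *interior* if it is neither first nor last. A set *straddles* $q$ if it has elements both before and after $q$.

**Lemma 4.** *Let $\pi_1,\dots,\pi_t$ be partitions of $N$, each with a nontrivial block. Let $A_i$ be the set of elements that are singletons in $\pi_i$, and let $H=\bigcup_iA_i$. There are an ordering of $N$ and indices $i(q)$, with $q\in A_{i(q)}$ for $q\in H$, such that*

$$\sum_{q\in H}s_q\ \ge\ \#\{q\in H: q\text{ is interior}\},$$

*where $s_q$ is the number of blocks of $\pi_{i(q)}$ that straddle $q$.*

*Proof.* Assume $H\neq\emptyset$. Discard redundant partitions, so that each $A_i$ contains an element $u_i$ belonging to no other $A_j$. Call two distinct elements *$i$-partners* if they share a block of $\pi_i$. Then $u_i$ has a $j$-partner for every $j\ne i$. Unless specified, $i(q)$ is any admissible index. When the ordering is random, it suffices to prove the inequality in expectation.

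*Case $t=1$.* Put two 1-partners at the ends.

*Case $t=2$.* Choose a pair $e_i$ of $i$-partners for $i=1,2$. Put $e_1$ at the ends. Put the elements of $e_2\setminus e_1$ next to the ends, so that $e_2$ straddles everything outside $e_1\cup e_2$. Then $e_i$ straddles every interior element of $A_i$.

*Case $t=3$.* First suppose that, after renumbering, $u_1$ and $u_2$ are not 3-partners. Use the ordering $(u_1,u_2,\dots,u_3)$, with the middle part uniformly random. The $\pi_2$-block of $u_1$ straddles $u_2$. Let $q\in A_i$ be in the middle, and consider the two elements $u_j$ with $j\neq i$. If they are $i$-partners, then $i\ne3$ and they straddle $q$. Otherwise they lie in different blocks, and each has an $i$-partner in the middle. Each of these two blocks straddles $q$ with probability at least $1/2$. In both situations $\mathbb Es_q\ge1$.

Now suppose that $u_j,u_k$ are $i$-partners whenever $\{i,j,k\}=\{1,2,3\}$. If $\{u_1,u_2\}$ is the only pair of 3-partners, put it at the ends and use $\pi_3$ for every interior element. Otherwise choose another pair $e$ of 3-partners. Use the ordering $(u_1,u_2,\dots,u_3)$, with the elements of $e\setminus\{u_1,u_2\}$ at the extremities of the middle part, on the right if there is only one. The interior elements of $A_1$, $A_2$ and $A_3$ are straddled by $\{u_2,u_3\}$, $\{u_1,u_3\}$ and $e$, respectively.

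*Case $t\ge4$.* Assign $u_1,\dots,u_4$ uniformly at random to the first two and last two positions, and order the middle uniformly and independently. If $u_i$ is next to an end, the $\pi_i$-block of that end straddles it. Let $q\in A_i$ be in the middle. At least three of $u_1,\dots,u_4$ lie in nontrivial blocks of $\pi_i$. A nontrivial block containing one, two, or at least three of them straddles $q$ with probability at least $1/2$, $2/3$, or $1$, respectively. Hence $\mathbb Es_q\ge1$. □

**Theorem 2** (No collinear columns)**.** *Let (1) be unique, with $\operatorname{rank}P_1=R$ and $k_q\ge2$ for all $q\in N$. Let $H\subseteq D$ be the sets of hidden and deficient modes. Then*

$$\sum_{q\in H}k_q+2\,|D\setminus H|\ \le\ R+1.$$

*Proof.* For each $q\in H$, choose a witness $w$ and a factor partition of $P_Nw$ having $\{q\}$ as a block. By (U), each of these partitions has a nontrivial block. By Lemma 2 and Proposition 1, their singletons make up exactly $H$.

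Take the ordering of Lemma 4. For $q\in H$, Lemma 2 and (5) give $\Delta_q(J_q)\ge k_q-1+s_q$. For $q\in D\setminus H$, the jump is at least 1 by Lemma 1, and at least 2 if $q$ is interior by Lemma 3. At least $|D|-2$ elements of $D$ are interior, so (4) yields

$$R-1\ \ge\ \sum_{q\in H}(k_q-1)+|D\setminus H|+|D|-2.$$

This is the stated inequality. □

**Corollary 1** (Necessary and sufficient conditions)**.** *Consider any decomposition (1) with $\operatorname{rank}P_1=R$ and $k_q\ge2$ for all $q\in N$.*

1. *If $R\le K-2$, it is unique if and only if, for some $q\in N$, the core $\mathcal G_q$ of an ordering $(1,q,\dots)$ has rank $R$ and a unique CPD.*
2. *If $R\le2Q-4$, it is unique if and only if $P_{N-q}$ has full column rank for some $q\in N$.*

*Proof.* Suppose (1) is unique. By Theorem 2, $H=N$ would imply $K\le R+1$, and $D=N$ would imply $2(Q-1)\le R+1$. Together with Proposition 1, this proves necessity in both parts.

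Conversely, every CPD of $\mathcal X$ gives a CPD of each reshaping, so uniqueness of one reshaped decomposition implies uniqueness of (1). In part 2, the reshaping $(P_1,P_q,P_{N-q})$ satisfies Kruskal's condition. □

## 4. SHARPNESS OF THE BOUNDS

**Theorem 3** (Unique CPDs with every mode of $N$ hidden)**.** *In each case below there is a real decomposition (1), with $P_1=I_R$, that is unique over $\mathbb F$ and in which every $q\in N$ is hidden.*

- *(a) $Q\ge4$, $R=2Q-3$, and $k_q=2$ for all $q\in N$.*
- *(b) $Q\ge5$, $R=2Q-2$, and $k_q=2$ for all $q\in N$.*
- *(c) $Q=3s+1$ and $R=4s+1$, for any $s\ge1$.*
- *(d) $Q\ge5$, any prescribed $k_q\ge3$ for $q\in N$, and $R=K$.*

*In (b) and (c), no grouping of the $Q$ modes into three nonempty sets turns (1) into a unique 3-order CPD.*

Case (a) attains Theorem 2, and case (c) attains Theorem 1. The terms in (a) lie on a cuspidal curve of arithmetic genus one. Elliptic curves of rank-one tensors were used earlier to prove non-identifiability [18].

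*Proof.* We start with two observations.

*Polynomial models.* Let $\Pi_m$ be the space of polynomials in $t$ of degree at most $m$, and put $f(t)=\prod_{r=1}^R(t-r)$. For each $j\in N$ we specify a basis of a polynomial space $\Lambda_j$, and take $p_{j,r}$ to be its vector of values at $t=r$. Let $\Lambda_J$ be the span of the products $\prod_{j\in J}g_j$ with $g_j\in\Lambda_j$. The row space of $P_J$ is the restriction of $\Lambda_J$ to $\{1,\dots,R\}$. The entries of $P_Nw$ are the values of the functional $\lambda_w(g)=\sum_rw_rg(r)$ on products of basis elements.

*Reshapings.* For the last assertion of the theorem, it suffices to prove:

**(B)** For every partition of $N$ into two nonempty sets $L,M$, there is a $w$ with at least two nonzero entries such that $P_Nw$ has matrix rank one along $L\,|\,M$.

Indeed, given groups $(\{1\}\cup I,L',M)$, take $L=I\cup L'$ and contract the modes in $I$ with forms vanishing on no column. The resulting coefficient vector has the same support as $w$ and violates (U) for the reshaped decomposition.

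**(a)** Here $R=2n-1$. Choose distinct real $\alpha_j$ such that no $2\alpha_j$ is an integer and

$$2\sum_{j\in N}\alpha_j=1+\sum_{r=1}^Rr.\tag{8}$$

Give $\Lambda_j$ the basis $1,(t-\alpha_j)^2$. Then $k_j=2$. For nonempty $J$,

$$\Lambda_J=\Pi_{2|J|-2}+\mathbb F\prod_{j\in J}(t-\alpha_j)^2.\tag{9}$$

For $|J|=2$ this holds because the $\alpha_j$ are distinct. Larger sets follow by induction from $\Pi_m+(t-\alpha)^2\Pi_m=\Pi_{m+2}$, for $m\ge1$. Thus $\Lambda_J$ is the hyperplane of $\Pi_{2|J|}$ in which the coefficient of $t^{2|J|-1}$ equals $-2\sum_{j\in J}\alpha_j$ times that of $t^{2|J|}$. Its dimension is $2|J|$.

By (8), the elements of $\Lambda_N$ vanishing at $1,\dots,R$ are the scalar multiples of $h=(t-1)f$. Hence $d(N)=R$, whereas $d(N-q)\le2n-2<R$ for every $q$. By Proposition 1, it remains to prove (U).

Suppose $P_Nw$ has rank one, and let $\lambda\neq0$ be the restriction of $\lambda_w$ to $\Lambda_N$. In each mode some nonzero linear form annihilates $P_Nw$. So there are nonzero $g_j\in\Lambda_j$ with

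$$\lambda(g_j\Lambda_{N-j})=0,\qquad j\in N.\tag{10}$$

If all $g_j$ were constant, $\lambda$ would vanish on $\Lambda_{N-2}+\Lambda_{N-3}=\Pi_{2n-2}$. It also vanishes on $h$, so it would be zero. We may therefore assume that some $g=g_i$ is a monic quadratic.

Reduction modulo $g$ maps $\Lambda_N$ onto the two-dimensional algebra $A=\mathbb F[t]/(g)$. By the coefficient description of (9), its kernel is $g\Lambda_{N-i}$. Thus $\lambda$ descends to a nonzero functional on $A$. Take $j\ne i$. Then $g_j$ is not a multiple of $g$, and $\Lambda_{N-j}\supseteq\Pi_1$ maps onto $A$. By (10), the functional vanishes on the nonzero ideal $g_jA$. This ideal must have codimension one, so $\lambda$ is a multiple of evaluation at some $\tau\in\mathbb F$.

Since $\lambda(h)=0$, we have $\tau\in\{1,\dots,R\}$. As $d(N)=R$, the vector $w$ has one nonzero entry. This proves (U).

**(b)** Here $R=2n$. Set $\alpha_j=-j$ for $j=2,3,4$ and $\alpha_j=0$ for $j\ge5$. Give $\Lambda_j$ the basis $t-\alpha_j,\ (t-\alpha_j)^2-1$. The ratio of the second element to the first is strictly increasing for $t>0$, so $k_j=2$.

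A monic quadratic $g$ belongs to $\Lambda_j$ exactly when $g(\alpha_j)=-1$. It therefore belongs to at most two of the four distinct spaces. For $\alpha_i\ne\alpha_j$, the polynomial $g=(t-\alpha_i)(t-\alpha_j)-1$ lies in both $\Lambda_i$ and $\Lambda_j$, and

$$\Lambda_i\Lambda_j=\operatorname{span}\{g^2,\ g(t-\alpha_i),\ g(t-\alpha_j),\ g+1\}=g\Pi_2+\mathbb F.$$

Also $\Pi_m\Lambda_l=\Pi_{m+2}$ for $m\ge1$. Multiplying by a third distinct space $\Lambda_l$ gives $g\Pi_4\oplus\Lambda_l=\Pi_6$. Every set $N-q$ contains three distinct values of $\alpha$, so

$$\Lambda_{N-q}=\Pi_{2n-2},\qquad\Lambda_N=\Pi_{2n}.$$

Hence $d(N)=R$ and every mode of $N$ is deficient.

To prove (U), start again from (10). If all $g_j$ are linear, then $\lambda$ vanishes on $(t-\alpha_2)\Pi_{2n-2}+(t-\alpha_3)\Pi_{2n-2}=\Pi_{2n-1}$ and on $f$, which is impossible. Otherwise take a monic quadratic $g=g_i$ and an index $j$ with $g\notin\Lambda_j$. The argument modulo $g$ in (a) shows that $\lambda$ is a multiple of an evaluation, necessarily at a root of $f$. So (U) holds, and every mode of $N$ is hidden.

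For (B), two of the modes $2,3,4$ lie on the same side of the partition. Let $l$ be the third, and put $g=t(t-\alpha_l)-1$. By a dimension count, some nonzero functional on $\Pi_{2n}$ vanishes on $g\Pi_{2n-2}$ and on $f$. Vanishing on $f$ means that it equals some $\lambda_w$. Since $\lambda_w(g)=0$ and $g(r)>0$ for all $r$, the vector $w$ has at least two nonzero entries.

Apart from the two chosen modes, every $\Lambda_j$ contains $g$. Each of these two-dimensional modes is annihilated by a nonzero form, and so factors out of $P_Nw$. This proves (B).

**(c)** Take (a) with $Q=4$, and denote its five independent tensors $x_{N,r}$ by $\xi_0,\dots,\xi_4$. Divide $3s$ modes into $s$ triples. As columns of $P_N$, take $\xi_0^{\otimes s}$ and the $4s$ tensors obtained by replacing exactly one factor $\xi_0$ by one of $\xi_1,\dots,\xi_4$. They are independent, being part of a product basis of $W^{\otimes s}$, where $W=\operatorname{span}(\xi_0,\dots,\xi_4)$.

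A rank-one tensor in their span has the form $y_1\otimes\cdots\otimes y_s$, with each $y_i\in W$ of rank one. By (a), each $y_i$ is a multiple of some $\xi_r$. The tensor is thus a multiple of one product basis element, which proves (U).

Every $P_q$, $q\in N$, has rank 2. Omitting $q$ makes dependent the five columns that equal $\xi_0$ outside its triple. Hence every such mode is hidden. Finally, any partition of $N$ into two sets keeps two modes of the first triple together. A witness for the third mode, supported on the five columns of that triple, gives a tensor from which all modes except those two factor out. This proves (B).

**(d)** Divide $N$ into two sets $N',N''$, each with at least two elements. Give $\Lambda_j$ the monomial basis with exponents

$$\{0,2,3,\dots,k_j\}\quad(j\in N'),\qquad\{0,1,\dots,k_j-2,k_j\}\quad(j\in N'').$$

By Descartes' rule of signs, $P_j$ has Kruskal rank $k_j$.

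Since all $k_j\ge3$, the sum of one exponent set of each type is a full interval starting at 0. Adding further exponent sets preserves this property. Hence $\Lambda_J=\Pi_{K_J}$, with $K_J=\sum_{j\in J}k_j$, whenever $J$ meets both types. Divide $N$ into two such sets $L,M$. Then $P_L$ and $P_M$ have Kruskal ranks $K_L+1$ and $K_M+1$, which sum to $R+2$. Kruskal's theorem applied to $(P_1,P_L,P_M)$ proves uniqueness.

The functional $g\mapsto f'(0)g(0)-f(0)g'(0)$ on $\Pi_R$ is nonzero and vanishes on $f$, so it equals some $\lambda_w$. For $j\in N'$ and $g\in\Lambda_j$ we have $g'(0)=0$. Therefore $\lambda_w(gu)=g(0)\lambda_w(u)$ for all $u\in\Lambda_{N-j}$. Mode $j$ factors out of $P_Nw$ with vector $(1,0,\dots,0)^{\mathsf T}$, which is collinear with no column of $P_j$. So $w$ is a witness for $j$.

Replacing $t$ by $1/t$ and rescaling columns exchanges the two types. The same argument with nodes $1/r$ gives witnesses for $N''$. □

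## 5. DISCUSSION

### 5.1. Comparison with Kruskal-type conditions

Corollary 1 shows that the reshaped Kruskal condition is necessary for $R\le2Q-4$, given one full-rank factor and no collinear columns. At $R=2Q-3$, even the reshaped Lovitz–Petrov condition [11, Thm. 11] is not necessary. That condition requires a partition of the modes with $\sum_i(d(J_i)-1)\ge2R-1$.

In example (a), the group containing mode 1 contributes $R-1$. A single further group contributes at most $R-1$. Two or more further groups contribute at most $2n-2=R-1$ in total, by (9). The condition therefore fails for every partition.

The first statement of Theorem 1 needs no full-rank factor, so any mode can play the role of mode 1. In any unique CPD, each mode thus belongs to at most $3(R-1)/4$ pairs whose omission leaves a rank-deficient Khatri–Rao product. This extends the necessary condition of [15] from one omitted mode to two.

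### 5.2. Consequences for estimation

By Proposition 1, the best position for a mode $q\in N$ is next to the full-rank mode, so only $Q-1$ orderings need be examined. For a unique CPD in the range of Corollary 1, the CPD of one core gives $P_1$, $P_q$ and $P_{N-q}$. Factoring the columns of $P_{N-q}$ gives the other loading matrices. For $R\le2Q-4$, this core can be chosen with two full-rank factors, so the eigenvalue methods for that case apply to exact data.

Examples (b) and (c) defeat every uniqueness argument that needs a unique $R$-term CPD of some core or 3-order reshaping. They do not exclude methods that couple several cores or impose Khatri–Rao structure on the factors.

### 5.3. Perspectives

Two boundary values remain open, both with one full-rank factor.

1. When all $k_q\ge3$ and $Q\ge5$, part 1 of Corollary 1 holds for $R\le K-2$ and fails for $R=K$. We have not decided $R=K-1$.
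2. Without collinear columns and for $Q\ge5$, the least rank at which a unique CPD can lose uniqueness in *every* 3-order reshaping is either $2Q-3$ or $2Q-2$. Example (a) does not decide between them, since it does not address a core that carries mode 1 in the interior of the train.

## 6. CONCLUSION

For a unique CPD with one full column rank factor, at most $3(R-1)/4$ of the other loading matrices escape their TT-cores in every ordering, and this bound is attained. Without collinear columns, one core recovers the whole decomposition whenever $R\le K-2$. For Kruskal ranks equal to 2 and $Q\ge4$, the resulting threshold $2Q-4$ is exact for trains that start with the full-rank mode.
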